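# Optimal convergence rates over all designs in semiparametric regression for pathway effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a pathway of $p$ genes on a continuous outcome is often modeled by a Gaussian process with Gaussian kernel. The variance $\tau$, the scale $\rho$ and the error variance $\sigma^2$ are then estimated by restricted maximum likelihood (REML). Kim, Pang and Zhao (2013) gave a $\sqrt n$ convergence rate for these estimators under regularity conditions. We determine how far this rate can be improved by any estimator and any design chosen before the outcomes are observed. The parameters lie in a compact set on which all three are positive, and the number of covariates is fixed. For $\tau$ and $\sigma^2$ no improvement is possible. For $\rho$, put $m=\min(p,\log n)$. The best rate is $\sqrt n\,m^{1/4}$ when $\log\rho$ ranges over a fixed interval, and $\sqrt{nm}$ when it ranges over an interval of length $m^{-1/2}$. REML attains these rates on designs that we construct. The lower bounds follow from two inequalities that hold for every design in every dimension. The Fisher information for $\log\rho$ is at most $(\tau/4\sigma^2)\,n\log n$, and its integral over all values of $\log\rho$ is at most $4(\tau/\sigma^2)\,n\sqrt{\log n}$.

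**Keywords:** Fisher information; Gaussian random process; Kernel machine; Minimax lower bound; Optimal design; Restricted maximum likelihood

## 1. Introduction

Kernel machine regression relates a clinical outcome to the joint expression of the genes in a pathway without prescribing how those genes interact. Liu et al. (2007) wrote this regression as a linear mixed model, so that the parameters of the kernel can be estimated by REML. Kim et al. (2013), called KPZ below, studied the resulting estimators. Their Theorem 2 gives a $\sqrt n$ rate under the conditions of Cressie and Lahiri (1993). With independent observations from a regular model this would be the best possible rate. Here the outcomes are dependent and the number of genes may grow with the number of subjects, so the best possible rate has to be determined.

Earlier work shows that the design matters. Under increasing domain sampling in a fixed dimension, likelihood estimators have the $\sqrt n$ rate (Mardia and Marshall, 1984), and perturbing a regular grid changes their asymptotic variance (Bachoc, 2014). Zhu and Stein (2005) optimized designs for covariance estimation numerically. The closest result for our model is that of Qaqish et al. (2026). On a fixed bounded domain of fixed dimension $p$, they found the minimax rate $(\log n/\log\log n)^{(p+2)/2}$ for the scale of a Gaussian kernel observed with error. Information bounds that hold for all designs in a given domain have also been obtained for fields observed without error (arXiv:2612.19977). To our knowledge, the best rate with error has not been determined when both the domain and the dimension are unrestricted.

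Our aim is to find this rate. Suppose that the parameters lie in a fixed compact set, and that $\log\rho$ is known to lie in an interval of length $\ell\ge n^{-1/2}$. We prove that the minimax mean squared error (MSE) for $\log\rho$, minimized over all nonsequential designs in $\mathbb R^p$, has the order

$$
R(n,p,\ell)=\frac1n\max\Big\{\frac1m,\ \frac{\ell}{\sqrt m}\Big\},\qquad m=\min(p,\log n). \tag{1}
$$

The constants do not depend on $n$, $p$ or $\ell$. Thus the $\sqrt n$ rate for $\rho$ can be improved exactly when the number of genes is unbounded, and the improvement stops at about $\log n$ genes. The rates for $\tau$ and $\sigma^2$ cannot be improved.

The proof of the rate in KPZ uses simultaneous diagonalization of the covariance matrix and its derivatives. For a general design these matrices do not commute, as three equally spaced points on a line already show. We use instead the fact that the kernel matrix solves a matrix heat equation with time $1/\rho$.

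Several ingredients come from other fields. For classical Markov processes, Ito and Dechant (2020) showed that the Fisher information about time decreases, and Nishiyama and Hasegawa (2025) bounded it by the entropy production. Our Lemma 1 is a matrix counterpart of these facts, proved with the commutator calculus described by Carlen and Maas (2020). The integrated bound requires a further inequality, Lemma 2. Our designs use the known fact that the high degree part of a kernel in high dimension acts like a ridge term (El Karoui, 2010; Ghorbani et al., 2021).

Section 2 sets out the model. Section 3 states the information inequalities and the lower bounds. Section 4 gives designs on which REML attains them, and Section 5 discusses the scope of the results. All proofs are in Appendix A.

## 2. Semiparametric regression

We consider the model

$$
Y=X\beta+\mathbf r(Z)+\epsilon,\qquad \mathbf r(Z)\sim N(0,\tau K),\qquad \epsilon\sim N(0,\sigma^2I), \tag{2}
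$$

where $\mathbf r(Z)$ and $\epsilon$ are independent. The *design* $Z=(z_1,\dots,z_n)$ consists of the expression vectors $z_i\in\mathbb R^p$, and

$$
K_{ij}=\exp(-\|z_i-z_j\|^2/\rho).
$$

The design is nonrandom and otherwise unrestricted. The covariate matrix $X$ is any nonrandom $n\times q$ matrix, and it may depend on $Z$. Hence $Y\sim N(X\beta,\Sigma)$ with $\Sigma=\sigma^2I+\tau K$. We write

$$
\eta=\log\rho,\qquad \theta=(\tau,\eta,\sigma^2),\qquad \gamma=\tau/\sigma^2 .
$$

Fix two compact boxes $\Theta$ and $\Theta^+$ in $(0,\infty)\times\mathbb R\times(0,\infty)$, such that $\Theta$ has nonempty interior and lies in the interior of $\Theta^+$. For a closed subinterval $A$ of the range of $\eta$ in $\Theta$, let $\Theta_A=\{\theta\in\Theta:\eta\in A\}$. The letters $c$ and $C$ denote positive constants that depend only on $\Theta$, $\Theta^+$ and $q$. They may change from line to line.

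Let the columns of $\Gamma$ be an orthonormal basis of the null space of $X^T$. The error contrasts $U=\Gamma^TY$ have covariance $\Omega=\Gamma^T\Sigma\Gamma$. Up to a constant, the restricted loglikelihood is

$$
l(\theta)=-\tfrac12\log|\Omega|-\tfrac12U^T\Omega^{-1}U .
$$

The REML estimator $\hat\theta$ is any measurable maximizer of $l$ over $\Theta^+$. We denote the $3\times3$ Fisher information matrix of $U$ by $\mathcal F(\theta)$. The two versions of REML compared by KPZ have the same score equations (see their Appendix A.8), and we do not distinguish between them.

For lower bounds we use the information about $\eta$ in the full data when $\beta$, $\tau$ and $\sigma^2$ are known,

$$
\mathcal I(\eta)=\tfrac12\operatorname{tr}\big\{(\Sigma^{-1}\,\partial\Sigma/\partial\eta)^2\big\}.
$$

## 3. Lower bounds for all designs

We first bound $\mathcal I$ and then deduce bounds on the MSE. Lemmas 1 and 2 and Theorem 1 hold for every $n\ge2$, every $p\ge1$, every design and all $\tau,\sigma^2>0$.

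Put $t=1/\rho$, and let a prime denote $t\,d/dt=-d/d\eta$. Define

$$
H=I+\gamma K,\qquad G=H'.
$$

Let $h_1,\dots,h_n\ge1$ be the eigenvalues of $H$. The subscripts $a,b$ always refer to a real orthonormal eigenbasis of $H$. Let $\Lambda_{ab}=(h_a-h_b)/(\log h_a-\log h_b)$ be the logarithmic mean, with $\Lambda_{ab}=h_a$ when $h_a=h_b$. We compare the two quantities

$$
\mathcal I=\frac12\sum_{a,b}\frac{G_{ab}^2}{h_ah_b},\qquad J=\sum_{a,b}\frac{G_{ab}^2}{\Lambda_{ab}}. \tag{3}
$$

The second is the Bogoliubov–Kubo–Mori information of the curve $H$. Finally, let $S=-\operatorname{tr}\{(K/n)\log(K/n)\}$ be the entropy of the normalized spectrum of $K$. It satisfies $0\le S\le\log n$.

**Lemma 1.** *We have $J\le\frac12\gamma n\min(p,S)$. The function $D=J-J'/2$ is nonnegative, and $\int_{\mathbb R}D\,d\eta\le\gamma n\log n$.*

The proof is in Appendix A.2. This lemma controls the information at each scale. To show that the information cannot be large at many scales, we relate it to the growth of a bounded monotone function. Define

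$$
\phi(h)=\frac1{2+\log h},\qquad L=\sum_a\int_1^{h_a}\phi(h)\,dh .
$$

**Lemma 2.** *We have $0\le L\le\gamma n/2$ and $0\le L'\le\gamma n\sqrt{m/8}$. Moreover,*

$$
\tfrac12\,\mathcal I\le L''+\sqrt{8DL'} .
$$

Appendix A.3 gives the proof. The two lemmas lead to the following theorem.

**Theorem 1.**

(1.1) *For every $\eta$,*

$$
\mathcal I(\eta)\le\tfrac14\gamma n\min(p,S)\le\tfrac14\gamma nm .
$$

(1.2) *For every interval $A$ of length $\ell$,*

$$
\int_A\mathcal I(\eta)\,d\eta\le3\sqrt{1+2\ell}\;\gamma n\sqrt m .
$$

(1.3) *Over the whole line,*

$$
\int_{-\infty}^{\infty}\mathcal I(\eta)\,d\eta\le4\gamma n\sqrt{\log n}.
$$

The proof is in Appendix A.4. Part (1.1) says that the information per subject is controlled by the logarithm of the effective rank $e^S$ of the kernel matrix, however many genes there are. By part (1.2), within a fixed interval the information can have the order $nm$ only on a set of measure $O(m^{-1/2})$. These two restrictions produce the two terms in (1).

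**Theorem 2.** *Let $n\ge3$ and $p\ge1$, and let $A$ be a closed subinterval of the range of $\eta$ in $\Theta$, of length $\ell\ge n^{-1/2}$. For every design, every $X$ and $\beta$, and all estimators $\tilde\eta$, $\tilde\tau$ and $\tilde\sigma^2$,*

$$
\sup_{\theta\in\Theta_A}E(\tilde\eta-\eta)^2\ge cR(n,p,\ell),
$$

$$
\sup_{\theta\in\Theta_A}E(\tilde\tau-\tau)^2\ge\frac cn,\qquad
\sup_{\theta\in\Theta_A}E(\tilde\sigma^2-\sigma^2)^2\ge\frac cn .
$$

The proof, in Appendix A.5, shows that each bound holds even when all the other parameters are known. It also covers observed random designs whose distribution is free of the parameters, provided that (2) holds conditionally on the design. In that case the Fisher information is the average of the conditional information.

## 4. Designs attaining the bounds

### 4.1. A design for one scale

On the vertices of a $d$-dimensional cube, the pathway effect is a sum of independent interactions of orders $0,\dots,d$. The shares of variance of these orders form a binomial distribution whose success probability depends on $\rho$.

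We sample just enough vertices that the interactions up to slightly above the typical order can be removed by a projection of small relative rank. The remaining interactions act like additional error variance. Their share is a binomial tail probability, and its derivative in $\log\rho$ has the order $\sqrt d$. A residual variance, which can be estimated at the usual rate, is therefore unusually sensitive to $\rho$. The next lemma makes this precise. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 3.** *There are absolute constants $d_0$ and $c_1>0$ with the following property. For all integers $d\ge d_0$ and $\nu\ge4^d$ and every real $\eta_0$, there are $\nu$ points in $\mathbb R^d$ and an orthogonal projection $Q$ on $\mathbb R^\nu$ such that the kernel matrix of these points satisfies*

$$
\|QKQ\|_F^2\le3\nu,\qquad \|QK'Q\|_F^2\le9d^2\nu,\qquad \operatorname{tr}(QK')\ge c_1\nu\sqrt d
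$$

*whenever $|\eta-\eta_0|\le d^{-1/2}$.*

The proof is in Appendix A.6.

### 4.2. Asymptotic properties of REML

One residual variance cannot identify three parameters. We therefore place half of the subjects on the grid

$$
z_j=(j,0,\dots,0),\qquad j=1,\dots,\lceil n/2\rceil. \tag{4}
$$

The grid determines all three parameters at the $\sqrt n$ rate. A standard likelihood expansion then shows that REML uses all the information in the contrasts, including that from the other subjects.

**Lemma 4.** *Consider designs that lie in $\mathbb R^d$ for some $d\le\log n$ and contain the points (4). Uniformly over these designs and over $X$, $\beta$ and $\theta\in\Theta$, we have $\mathcal F(\theta)\succeq cnI_3$ for large $n$, and*

$$
E(\hat\theta_j-\theta_j)^2=\{1+o(1)\}\{\mathcal F(\theta)^{-1}\}_{jj},\qquad j=1,2,3.
$$

*Along every sequence of such designs, covariates and parameters, $\mathcal F(\theta)^{1/2}(\hat\theta-\theta)$ converges in distribution to $N(0,I_3)$.*

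The proof is in Appendix A.7. We divide the other half of the subjects among designs from Lemma 3 whose ranges of $\eta$ cover $A$.

**Theorem 3.** *There is an $n_0$, depending only on $\Theta$, $\Theta^+$ and $q$, for which the following holds. Let $n\ge n_0$ and $p\ge1$, and let $A$ be a closed subinterval of the range of $\eta$ in $\Theta$, of length $\ell>0$. There is a design in $\mathbb R^p$, depending only on $n$, $p$ and $A$, such that for all $X$, $\beta$ and $\theta\in\Theta_A$ the REML estimator satisfies*

$$
E(\hat\eta-\eta)^2\le CR(n,p,\ell),\qquad E(\hat\tau-\tau)^2+E(\hat\sigma^2-\sigma^2)^2\le\frac Cn .
$$

*On these designs $\hat\theta$ is asymptotically normal in the sense of Lemma 4.*

Appendix A.8 gives the proof. Theorems 2 and 3 together determine the following orders of the best achievable minimax MSE. The orders for $\rho$ and $\log\rho$ agree because the parameter set is compact.

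| Parameter | $p\le\log n$ | $p\ge\log n$ |
|---|---|---|
| $\tau$ or $\sigma^2$ | $1/n$ | $1/n$ |
| $\rho$, with $\ell$ fixed | $1/(n\sqrt p)$ | $1/(n\sqrt{\log n})$ |
| $\rho$, with $n^{-1/2}\le\ell\le m^{-1/2}$ | $1/(np)$ | $1/(n\log n)$ |

Since $\mathcal I\ge\mathcal F_{22}\ge1/(\mathcal F^{-1})_{22}$, the same designs show that the orders $nm$, $n\sqrt m$ and $n\sqrt{\log n}$ in Theorem 1 cannot be reduced for fixed $\gamma$ and $\ell$. The last of these is attained when $p\ge\log n$.

## 5. Discussion

The $\sqrt n$ rate given by KPZ is the best possible for the two variances. For the scale parameter it can be improved by a factor of order at most $(\log n)^{1/4}$ over a fixed range, and at most $(\log n)^{1/2}$ over a shrinking range of length at least $n^{-1/2}$. Both factors are attained. The gain comes entirely from the design, since REML is already optimal in order on the best designs.

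The gain depends on the kernel. The rational quadratic kernel $(1+\|z-\tilde z\|^2/\rho)^{-\alpha}$ is a mixture of the kernels $\exp(-x\|z-\tilde z\|^2)$, where $x$ has a gamma distribution with shape $\alpha$ and rate $\rho$. The score of this distribution for $\log\rho$ has variance $\alpha$. The first step of Appendix A.2, applied with this score, gives $\mathcal I\le\gamma n\alpha/2$. For that kernel, no design in any dimension improves on $\sqrt n$.

Our lower bounds apply to observational expression data under model (2). The designs of Theorem 3 are specially constructed and occupy a growing domain, and we do not claim that observational data attain the faster rates. The results are sharp in order only, and the constants in the construction have not been optimized. Sequential designs, in which later points depend on earlier outcomes, are not covered by Theorem 2.

## Appendix A. Technical complements

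### A.1. Derivatives of the covariance matrix

We work with complex $n\times n$ matrices and the inner product $\langle M_1,M_2\rangle=\operatorname{tr}(M_1^*M_2)$. For $k=1,\dots,p$, let $Z_k=\operatorname{diag}(z_{1k},\dots,z_{nk})$, and define

$$
\partial_kM=\mathrm i\,(Z_kM-MZ_k),\qquad \Delta=\sum_k\partial_k^2 .
$$

Each $\partial_k$ obeys the product rule, commutes with taking adjoints, and satisfies $\operatorname{tr}\partial_kM=0$. Therefore

$$
\operatorname{tr}(M_1\,\Delta M_2)=-\sum_k\operatorname{tr}(\partial_kM_1\,\partial_kM_2)=\operatorname{tr}\{(\Delta M_1)M_2\}. \tag{A.1}
$$

In the standard basis, $(\Delta M)_{ij}=-\|z_i-z_j\|^2M_{ij}$. It follows that

$$
G=H'=t\Delta H,\qquad G'=t\Delta G+G. \tag{A.2}
$$

For a smooth function $f$, let $f[h_a,h_b]$ be its divided difference, which is the derivative when $h_a=h_b$. Then

$$
\{\partial_kf(H)\}_{ab}=f[h_a,h_b](\partial_kH)_{ab},\qquad \{f(H)'\}_{ab}=f[h_a,h_b]G_{ab}. \tag{A.3}
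$$

The first formula follows by writing the commutator in the eigenbasis. The second is the Daleckii–Krein formula (Bhatia, 1997, Section V.3).

For $0\le\kappa\le1$, define $\mathcal M_\kappa M=\kappa HM+(1-\kappa)MH$. This map is self-adjoint and positive definite. It multiplies the entry $M_{ab}$ by

$$
\mu_{ab}=\kappa h_a+(1-\kappa)h_b,\qquad\text{and}\qquad\int_0^1\frac{d\kappa}{\mu_{ab}}=\frac1{\Lambda_{ab}}.
$$

Let $V=\mathcal M_\kappa^{-1}G$, whose dependence on $\kappa$ we suppress. Define the nonnegative quantities

$$
J_\kappa=\langle G,V\rangle,\qquad
D_\kappa=t\sum_{k,a,b}\mu_{ab}|(\partial_kV)_{ab}|^2,\qquad
P_\kappa=t\sum_{k,a,b}\frac{|(\partial_kH)_{ab}|^2}{\mu_{ab}}.
$$

Then $J=\int_0^1J_\kappa\,d\kappa$. Differentiating $J_\kappa=\langle G,\mathcal M_\kappa^{-1}G\rangle$ gives

$$
J_\kappa'=2\operatorname{Re}\langle G',V\rangle-t\operatorname{tr}\big[(\Delta H)\{\kappa VV^*+(1-\kappa)V^*V\}\big].
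$$

By (A.1) and (A.2), the first term equals $2J_\kappa+2t\operatorname{Re}\langle G,\Delta V\rangle$. In the subtracted term, move $\Delta$ onto the braces and apply the product rule. Since $\mathcal M_\kappa V=G$, that term equals $2t\operatorname{Re}\langle G,\Delta V\rangle+2D_\kappa$. Hence

$$
J_\kappa'=2J_\kappa-2D_\kappa,\qquad\text{so that}\qquad D=\int_0^1D_\kappa\,d\kappa\ge0. \tag{A.4}
$$

We also need an equation for $V'$. Substitute $G=\mathcal M_\kappa V$ into $G'=t\Delta G+G$. The terms containing $H'=t\Delta H$ cancel, which leaves

$$
\mathcal M_\kappa V'=t\mathcal M_\kappa\Delta V+2t\sum_k\{\kappa\,\partial_kH\,\partial_kV+(1-\kappa)\,\partial_kV\,\partial_kH\}+G. \tag{A.5}
$$

### A.2. Proof of Lemma 1

*The bound by $p$.* Let $\xi\sim N(0,2tI_p)$, and let $\psi$ be the vector with entries $\exp(\mathrm i\,\xi^Tz_j)$. Then $\|\psi\|^2=n$ and

$$
K=E(\psi\psi^*),\qquad K'=E(s\,\psi\psi^*), \tag{A.6}
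$$

where $s=\|\xi\|^2/(4t)-p/2$ is the score for $\log t$. It satisfies $Es^2=p/2$. For any matrix $W$, the Cauchy–Schwarz inequality and $\gamma K\preceq H$ give

$$
|\operatorname{tr}(W^*G)|^2\le\gamma^2\,n\,Es^2\;E\|W^*\psi\|^2\le\tfrac12\gamma np\operatorname{tr}(W^*HW).
$$

Taking $W=H^{-1}G$ yields $\operatorname{tr}(GH^{-1}G)\le\gamma np/2$. Since $1/\Lambda_{ab}\le(1/h_a+1/h_b)/2$, we obtain $J\le\gamma np/2$.

*The bound by $S$.* Put $P=\int_0^1P_\kappa\,d\kappa$. By (A.1), (A.2) and the Cauchy–Schwarz inequality,

$$
J_\kappa=-t\sum_k\langle\partial_kH,\partial_kV\rangle\le\sqrt{D_\kappa P_\kappa}.
$$

Thus $J\le\sqrt{DP}$, and (A.4) gives

$$
J'\le2\sqrt{DP}-2D\le\min(P/2,\ P-D). \tag{A.7}
$$

By (A.1)–(A.3),

$$
\{\operatorname{tr}(H\log H)\}'=-t\sum_k\operatorname{tr}(\partial_k\log H\;\partial_kH)=-P .
$$

As $t\to0$, we have $J\to0$, and $K$ tends to the matrix of ones. Let $\lambda_a$ be the eigenvalues of $K$ at $t$, and let $g(x)=(1+x)\log(1+x)$. Integrating with respect to $u=\log t$ gives

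$$
\int_{-\infty}^{\log t}P\,du=g(\gamma n)-\sum_ag(\gamma\lambda_a).
$$

The function $g(x)-x\log x$ is concave and vanishes at zero, so it is subadditive. Since $\sum_a\lambda_a=n$, the right side is at most

$$
\gamma n\log(\gamma n)-\sum_a\gamma\lambda_a\log(\gamma\lambda_a)=\gamma nS .
$$

Integrating the first bound in (A.7) gives $J\le\gamma nS/2$. Integrating the second and using $J\ge0$ gives $\int_{-\infty}^{\log t}D\,du\le\gamma n\log n$ for every $t$. ∎

### A.3. Proof of Lemma 2

*Scalar inequalities.* Write $\phi_a=\phi(h_a)$ and $w(h)=h\phi(h)$. We have $1/(2h_a)\le\phi_a\le1/2$ and

$$
\phi[h_a,h_b]=-\phi_a\phi_b/\Lambda_{ab}. \tag{A.8}
$$

Define

$$
e_{ab}=2\kappa\phi_b+2(1-\kappa)\phi_a-w[h_a,h_b].
$$

We claim that, for all $a$ and $b$,

$$
\frac{w[h_a,h_b]}{\Lambda_{ab}}\ge\frac1{4h_ah_b},\qquad
\int_0^1\frac{e_{ab}^2}{\mu_{ab}}\,d\kappa\le\frac{8\phi_a\phi_b}{\Lambda_{ab}}. \tag{A.9}
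$$

Both statements are symmetric in $a$ and $b$, as is seen by replacing $\kappa$ with $1-\kappa$. We may therefore assume that $x=\log(h_a/h_b)\ge0$. Since $\Lambda_{ab}\ge h_b$,

$$
w[h_a,h_b]=\phi_a-h_b\phi_a\phi_b/\Lambda_{ab}\in[\phi_a/2,\ \phi_a].
$$

Also,

$$
\frac{\phi_b}{\phi_a}=1+x\phi_b\le1+\frac x2\le\frac{x}{1-e^{-x}}=\frac{h_a}{\Lambda_{ab}},
$$

so that $\phi_b/h_a\le\phi_a/\Lambda_{ab}$. Hence $w[h_a,h_b]/\Lambda_{ab}\ge\phi_b/(2h_a)\ge1/(4h_ah_b)$, which is the first claim.

For the second claim, note that $0\le e_{ab}\le2\{\kappa\phi_b+(1-\kappa)\phi_a\}$. By convexity, $e_{ab}^2\le4(\kappa\phi_b^2+\phi_a^2)$. Since $\kappa/\mu_{ab}\le1/h_a$,

$$
\int_0^1\frac{e_{ab}^2}{\mu_{ab}}\,d\kappa\le4\Big(\frac{\phi_b^2}{h_a}+\frac{\phi_a^2}{\Lambda_{ab}}\Big)\le\frac{8\phi_a\phi_b}{\Lambda_{ab}}.
$$

This proves (A.9).

*Bounds on $L$ and $L'$.* Clearly $0\le L\le\frac12\operatorname{tr}(H-I)=\gamma n/2$. By (A.1)–(A.3) and (A.8),

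$$
L'=\operatorname{tr}\{\phi(H)G\}=t\sum_{k,a,b}\frac{\phi_a\phi_b}{\Lambda_{ab}}|(\partial_kH)_{ab}|^2\ge0. \tag{A.10}
$$

The Cauchy–Schwarz inequality and Lemma 1 give

$$
\gamma\sum_a|(K')_{aa}|=\sum_a|G_{aa}|\le\sqrt{J\operatorname{tr}H}\le n\sqrt{\gamma(1+\gamma)m/2}.
$$

This holds for every $\gamma>0$ with the same eigenbasis. Dividing by $\gamma$ and letting $\gamma\to\infty$ shows that $\sum_a|(K')_{aa}|\le n\sqrt{m/2}$. For the given $\gamma$, it follows that $L'\le\frac12\sum_a|G_{aa}|\le\gamma n\sqrt{m/8}$.

*The differential inequality.* For any matrix $M$,

$$
\operatorname{tr}\{\phi(H)\mathcal M_\kappa M\}=\operatorname{tr}\{w(H)M\}.
$$

In particular, $L'=\operatorname{tr}\{w(H)V\}$ for every $\kappa$. Differentiating and using (A.3), we get

$$
L''=\sum_{a,b}\frac{w[h_a,h_b]}{\mu_{ab}}G_{ab}^2+\operatorname{tr}\{w(H)V'\}.
$$

Multiply (A.5) by $\phi(H)$, take the trace and apply (A.1). This gives

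$$
\operatorname{tr}\{w(H)V'\}=L'+t\sum_k\operatorname{tr}(M_k\,\partial_kV),
$$

where

$$
M_k=2\kappa\,\phi(H)\,\partial_kH+2(1-\kappa)(\partial_kH)\,\phi(H)-\partial_kw(H).
$$

By (A.3), $(M_k)_{ba}=e_{ab}(\partial_kH)_{ba}$. Integration over $\kappa$ now yields

$$
L''-L'=\sum_{a,b}\frac{w[h_a,h_b]}{\Lambda_{ab}}G_{ab}^2+t\int_0^1\sum_{k,a,b}e_{ab}(\partial_kH)_{ba}(\partial_kV)_{ab}\,d\kappa .
$$

The first term on the right is at least $\mathcal I/2$, by (3) and (A.9). By the Cauchy–Schwarz inequality, (A.4), (A.9) and (A.10), the absolute value of the second is at most

$$
\sqrt D\,\Big\{t\sum_{k,a,b}|(\partial_kH)_{ab}|^2\int_0^1\frac{e_{ab}^2}{\mu_{ab}}\,d\kappa\Big\}^{1/2}\le\sqrt{8DL'} .
$$

Since $L'\ge0$, the stated inequality follows. ∎

### A.4. Proof of Theorem 1

We have $\Lambda_{ab}\le\max(h_a,h_b)\le h_ah_b$, and so $\mathcal I\le J/2$. Lemma 1 then gives (1.1).

Regard all quantities as functions of $u=\log t=-\eta$, and integrate Lemma 2 over $[u_0,u_1]$. Since $L'(u_0)\ge0$ and $\int L'\,du\le\gamma n/2$, the Cauchy–Schwarz inequality gives

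$$
\frac12\int_{u_0}^{u_1}\mathcal I\,du\le L'(u_1)+\Big(4\gamma n\int_{u_0}^{u_1}D\,du\Big)^{1/2}. \tag{A.11}
$$

Suppose that $u_1-u_0=\ell$. From $D=J-J'/2$ and $0\le J\le\gamma nm/2$, we get $\int_{u_0}^{u_1}D\,du\le(\ell+\frac12)\gamma nm/2$. The right side of (A.11) is thus at most $\gamma n\sqrt m\,(8^{-1/2}+\sqrt{1+2\ell})$. This proves (1.2).

For (1.3), let $u_0\to-\infty$ and $u_1\to\infty$. Every entry of $G$ tends to zero as $t\to\infty$, so $L'(u_1)\to0$. By Lemma 1, the remaining term in (A.11) is at most $2\gamma n\sqrt{\log n}$. ∎

### A.5. Proof of Theorem 2

Fix $\beta$, $\tau$ and $\sigma^2$. We use the van Trees inequality (Gill and Levit, 1995). For our smooth Gaussian family, and a continuously differentiable density $f$ on $A$ that vanishes at the endpoints, it states that

$$
\int_AE(\tilde\eta-\eta)^2f(\eta)\,d\eta\ge\Big\{\int_A\mathcal I f\,d\eta+\int_A\frac{(df/d\eta)^2}{f}\,d\eta\Big\}^{-1}.
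$$

Take $f(\eta)=(2/\ell)\cos^2\{\pi(\eta-\eta_0)/\ell\}$, where $\eta_0$ is the midpoint of $A$. By (1.1), (1.2) and $f\le2/\ell$, the first integral in the braces is at most

$$
Cn\min(m,\sqrt m/\ell)=C/R(n,p,\ell).
$$

The second equals $4\pi^2/\ell^2\le4\pi^2n$. This is also at most $C/R(n,p,\ell)$, because $m\ge1$ and $\ell\le C$. The bound for $\eta$ follows.

Since $\tau K\preceq\Sigma$ and $\sigma^2I\preceq\Sigma$, the information is at most $n/(2\tau^2)$ for $\tau$ and at most $n/(2\sigma^4)$ for $\sigma^2$. The same inequality, applied on the fixed ranges of these parameters, gives the other two bounds. ∎

### A.6. Proof of Lemma 3

Take $d$ large, and consider the cube $\{0,\omega\}^d$ with $\omega^2=e^{\eta_0}\log2$. Put $\alpha=(1-e^{-t\omega^2})/2$. Then $\alpha=1/4$ at $\eta_0$, and $\alpha'=\frac12t\omega^2e^{-t\omega^2}\in[1/12,1/4]$ when $|\eta-\eta_0|\le1$. Hence $|\eta-\eta_0|\le d^{-1/2}$ implies

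$$
\alpha\in[\alpha_-,\alpha_+]\subset[1/8,3/8],\qquad \alpha_\pm=(1\pm d^{-1/2})/4 .
$$

For $B\subset\{1,\dots,d\}$, let $\chi_B(z)=\prod_{k\in B}(-1)^{z_k/\omega}$ and $\pi_\alpha(B)=\alpha^{|B|}(1-\alpha)^{d-|B|}$. Multiplying over the coordinates shows that, for two vertices $z$ and $\tilde z$,

$$
\exp(-t\|z-\tilde z\|^2)=\sum_B\pi_\alpha(B)\chi_B(z)\chi_B(\tilde z).
$$

Let $k_0=\lceil d/4+\sqrt d\rceil$. For a list of vertices, let $K^>_\alpha$ be the part of their kernel matrix that comes from the terms with $|B|>k_0$. For these terms and $\alpha\in[\alpha_-,\alpha_+]$,

$$
\frac{\partial\log\pi_\alpha(B)}{\partial\alpha}=\frac{|B|-\alpha d}{\alpha(1-\alpha)}\in[3\sqrt d,\ 8d].
$$

Each term is positive semidefinite. Therefore, for $|\eta-\eta_0|\le d^{-1/2}$,

$$
K^>_{\alpha_-}\preceq K^>_\alpha\preceq K^>_{\alpha_+},\qquad
\tfrac14\sqrt d\,K^>_\alpha\preceq(K^>_\alpha)'\preceq2d\,K^>_\alpha. \tag{A.12}
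$$

*Choice of vertices.* Put $\pi_*=\alpha_+^{k_0}(1-\alpha_+)^{d-k_0}$ and $N=\lfloor1/\pi_*\rfloor\le4^d$. Let $N_0$ be the number of sets $B$ with $|B|\le k_0$. Since $\alpha_+/(1-\alpha_+)\le3/5$,

$$
N_0\pi_*\le\sum_{j\le k_0}(3/5)^{k_0-j}\Pr\{\operatorname{Bin}(d,\alpha_+)=j\}=O(d^{-1/2}).
$$

Thus $N_0/N\to0$ as $d\to\infty$.

Draw $N$ vertices independently and uniformly. The functions $\chi_B$ are orthonormal, and $\pi_{\alpha_+}(B)\le\pi_*$ when $|B|>k_0$. Hence

$$
E\|K^>_{\alpha_+}\|_F^2\le N+N^2\sum_{|B|>k_0}\pi_{\alpha_+}(B)^2\le N+N^2\pi_*\le2N .
$$

Fix a draw for which $\|K^>_{\alpha_+}\|_F^2\le2N$.

*The projection.* Let $Q_0$ project onto the orthogonal complement of the $N_0$ vectors $(\chi_B(z_i))_{i\le N}$ with $|B|\le k_0$. It does not depend on $\eta$, and $Q_0K=Q_0K^>_\alpha$. The Frobenius norm is monotone on positive semidefinite matrices, so (A.12) gives

$$
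\|Q_0KQ_0\|_F^2\le2N,\qquad\|Q_0K'Q_0\|_F^2\le8d^2N .
$$

By the central limit theorem, there is an absolute $c_0>0$ such that $\Pr\{\operatorname{Bin}(d,\alpha_-)>k_0\}\ge2c_0$ for large $d$. Thus $\operatorname{tr}K^>_\alpha\ge2c_0N$. Since $I-Q_0$ has rank at most $N_0$,

$$
\operatorname{tr}(Q_0K^>_\alpha)\ge2c_0N-\sqrt{2N_0N}\ge c_0N
$$

for large $d$. By (A.12), $\operatorname{tr}(Q_0K')\ge c_0N\sqrt d/4$.

*Replication.* Take $\lfloor\nu/N\rfloor$ translates of these $N$ points. They contain between $\nu/2$ and $\nu$ points, and we place any remaining points arbitrarily. Let $Q$ be block diagonal, equal to $Q_0$ on each translate and to zero on the remaining points. The trace bound then holds with $c_1=c_0/8$.

As the translates move apart, the entries of $K$ and $K'$ between different translates tend to zero, uniformly for $|\eta-\eta_0|\le d^{-1/2}$. A sufficiently large finite separation therefore gives the two norm bounds. ∎

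### A.7. Proof of Lemma 4

All estimates below are uniform in the quantities listed in the lemma, and $n$ is large.

*Step 1: separation of parameters.* Let $T(\theta)$ be the covariance matrix of the outcomes at the points (4), and let $\theta,\vartheta\in\Theta^+$. Bounding row sums and using $T\succeq\sigma^2I$, we get

$$
cI\preceq T(\theta)\preceq CI,\qquad\|T(\theta)-T(\vartheta)\|_{\rm op}\le C\|\theta-\vartheta\| .
$$

The entries at lags $0$, $1$ and $2$ are $\sigma^2+\tau$, $\tau e^{-1/\rho}$ and $\tau e^{-4/\rho}$. On $\Theta^+$, the parameter is a Lipschitz function of these three numbers. Hence $\|T(\theta)-T(\vartheta)\|_F^2\ge cn\|\theta-\vartheta\|^2$.

Compress $T$ to the vectors that are supported on the points (4) and orthogonal to the columns of $X$. This removes at most $q$ dimensions. It lowers the squared Frobenius norm of the difference by at most $2q$ times its squared operator norm, so the last bound persists.

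The Hellinger affinity of $N(0,T_1)$ and $N(0,T_2)$ is $\prod_j\{2\sqrt{x_j}/(1+x_j)\}^{1/2}$, where the $x_j$ are the eigenvalues of $T_1^{-1}T_2$. When the spectra of $T_1$ and $T_2$ lie in $[c,C]$, it is at most $\exp(-c\|T_1-T_2\|_F^2)$. The compressed outcomes are a function of $U$, and passing to a function cannot decrease affinity. Consequently,

$$
E_\theta\exp[\{l(\vartheta)-l(\theta)\}/2]\le\exp(-cn\|\theta-\vartheta\|^2). \tag{A.13}
$$

Expanding both sides as $\vartheta\to\theta$ gives $\mathcal F(\theta)\succeq cnI_3$.

*Step 2: derivatives.* Use (A.6) in $\mathbb R^d$, and put $W=\|\xi\|^2/(2t)\sim\chi^2_d$. The first three derivatives in $\eta$ of the density of $\xi$ are bounded in absolute value by $C(d+W)^3$ times that density. Since $d\le\log n$ and $Ee^{W/4}=2^{d/2}\le n$, there is an absolute constant $C_1$ such that

$$
E\{(d+W)^3\,1(W>C_1\log n)\}\le1/n .
$$

Split the expectation at $W=C_1\log n$, and use $\psi\psi^*\preceq nI$ on the upper part. This gives

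$$
\pm\,\partial^jK/\partial\eta^j\preceq C(\log n)^3(K+I),\qquad j=1,2,3 .
$$

Thus, on $\Theta^+$, every partial derivative of $\Omega$ of order one to three lies between $-b_n\Omega$ and $b_n\Omega$, where $b_n=C(\log n)^3$.

It follows that $\mathcal F\preceq Cb_n^2nI_3$. It also follows that the derivatives of $l$ of order one to three at $\vartheta$ are bounded in absolute value by

$$
Cb_n^3\{n+U^T\Omega(\vartheta)^{-1}U\}. \tag{A.14}
$$

*Step 3: localization.* Call an event negligible if its probability is at most $C\exp\{-c(\log n)^2\}$. Outside a negligible event, $U^T\Omega(\theta)^{-1}U\le2n$. Since $cI\preceq\Omega\preceq CnI$ on $\Theta^+$, (A.14) then shows that $l$ has Lipschitz constant at most $n^3$.

Let $\delta=n^{-1/2}\log n$, and take an $n^{-3}$-net of $\Theta^+$ with at most $Cn^9$ points. If $\|\hat\theta-\theta\|>2\delta$ and the Lipschitz bound holds, some point $\vartheta$ of the net has $\|\vartheta-\theta\|\ge\delta$ and $l(\vartheta)\ge l(\theta)-1$. By (A.13), Markov's inequality and a union bound, this event is negligible. Hence, outside a negligible event, $\|\hat\theta-\theta\|\le2\delta$ and $\nabla l(\hat\theta)=0$.

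*Step 4: expansion.* For $\|\vartheta-\theta\|\le2\delta$, Step 2 gives $\Omega(\vartheta)\succeq e^{-Cb_n\delta}\Omega(\theta)\succeq\Omega(\theta)/2$. Outside a negligible event, the third derivatives of $l$ on this ball are therefore at most $Cb_n^3n$.

The entries of $\nabla^2l(\theta)+\mathcal F$ are centered quadratic forms in at most $n$ standard normal variables, with matrices of operator norm at most $Cb_n^2$. By Bernstein's inequality, they are at most $b_n^2\sqrt n\log n$ in absolute value outside a negligible event. A Taylor expansion of $\nabla l(\hat\theta)=0$ gives

$$
\hat\theta-\theta=\mathcal F^{-1}\nabla l(\theta)+\zeta,
$$

where $\|\zeta\|\le Cb_n^3(\log n)^2/n$ outside a negligible event.

Both $\hat\theta-\theta$ and $\mathcal F^{-1}\nabla l(\theta)$ have bounded fourth moments. Applying the Cauchy–Schwarz inequality on the exceptional event, we obtain $E\|\zeta\|^2\le Cb_n^6(\log n)^4/n^2$. Together with $\mathcal F\preceq Cb_n^2nI_3$, this gives

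$$
E\|\mathcal F^{1/2}\zeta\|^2\to0,\qquad E\zeta_j^2=o\{(\mathcal F^{-1})_{jj}\}.
$$

The score has mean zero and covariance $\mathcal F$, so the formula for the MSE follows.

Finally, for a unit vector $x$, the variable $x^T\mathcal F^{-1/2}\nabla l(\theta)$ is a weighted sum of independent centered $\chi^2_1$ variables. Its variance is one, and its weights are at most $Cb_n/\sqrt n\to0$ in absolute value. Lyapunov's theorem and the Cramér–Wold device give the normal limit. ∎

### A.8. Proof of Theorem 3

Let $d=\min\{p,\lfloor(\log n)/3\rfloor\}$. For large $n$ we have $m/4\le d\le m$ and $4^d\le\sqrt n$. We place all points in $\mathbb R^d\subset\mathbb R^p$ and include the points (4). By Lemma 4, it remains only to arrange that

$$
(\mathcal F^{-1})_{22}\le CR(n,p,\ell)\qquad\text{on }\Theta_A. \tag{A.15}
$$

If $d<d_0$, place the other subjects at the origin. In this case $m$ is bounded, and (A.15) follows from $\mathcal F\succeq cnI_3$.

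If $d\ge d_0$, cover $A$ by $k_A=\lceil\ell\sqrt d\rceil$ intervals of radius $d^{-1/2}$. Let $\nu=\lfloor n/(2k_A)\rfloor$, which is at least $\sqrt n$ for large $n$. For each interval, include the $\nu$ points supplied by Lemma 3. Place any subjects left over at the origin.

Fix $\theta\in\Theta_A$, and select a group of $\nu$ points whose interval contains $\eta$. Extend its projection $Q$ by zero to $\mathbb R^n$. Let $\tilde Q$ project onto the vectors in the range of $Q$ that are orthogonal to the columns of $X$. Then $Q-\tilde Q$ is a projection of rank at most $q$. For large $n$, Lemma 3 gives

$$
\operatorname{tr}(\tilde QK')\ge c_1\nu\sqrt d-3d\sqrt{q\nu}\ge\tfrac12c_1\nu\sqrt d,\qquad
\|\tilde Q\Sigma\tilde Q\|_F^2\le C\nu .
$$

The statistic $Y^T\tilde QY$ is a function of $U$, and its variance is $2\|\tilde Q\Sigma\tilde Q\|_F^2\le C\nu$. The derivative of its mean in a direction $x\in\mathbb R^3$ is

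$$
x_1\operatorname{tr}(\tilde QK)-x_2\,\tau\operatorname{tr}(\tilde QK')+x_3\operatorname{tr}\tilde Q .
$$

This derivative is the covariance of the statistic with $x^T\nabla l(\theta)$. Its absolute value is therefore at most $C(\nu\,x^T\mathcal Fx)^{1/2}$.

Both $\operatorname{tr}(\tilde QK)$ and $\operatorname{tr}\tilde Q$ lie in $[0,\nu]$. Using $\nu\le n$ and $\mathcal F\succeq cnI_3$, we conclude that

$$
|x_2|\,\nu\sqrt d\le C(\nu\,x^T\mathcal Fx)^{1/2}+C\nu\|x\|\le C(\nu\,x^T\mathcal Fx)^{1/2}.
$$

Hence

$$
(\mathcal F^{-1})_{22}=\sup_{x\ne0}\frac{x_2^2}{x^T\mathcal Fx}\le\frac C{\nu d}\le\frac{C(1+\ell\sqrt d)}{nd}\le CR(n,p,\ell).
$$

This proves (A.15) and the theorem. ∎
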